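# Exact Conditions for Consistency of Recursive Least Squares with Variable-Rate Forgetting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consistency of recursive least squares with variable-rate forgetting (VRF) is characterized without any excitation assumption. For bounded deterministic regressors, deterministic forgetting, and sub-Gaussian noise, VRF is shown to be consistent if and only if its matrix $P_k$ tends to zero. Almost sure consistency is shown to hold if and only if, in addition, an explicit series converges. For forgetting factors computed from the residuals, an iterated-logarithm error bound is obtained for arbitrary deterministic regressors. Examples show that the results are sharp.

## 1 Introduction

Recursive least squares (RLS) is usually implemented with forgetting, which lets the estimate follow changing parameters but prevents old noise from being averaged out. The forgetting factor is therefore often varied online [1, 2], and it is natural to ask how much forgetting is compatible with consistency.

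The closest work is that of Bruce, Goel, and Bernstein [3], who study RLS with variable-rate forgetting (VRF) with forgetting factor $1/\beta_k$. For bounded, persistent, deterministic regressors, Gaussian noise, and deterministic $\beta_k\ge1$, [3, Theorem 3] bounds the limiting variance of the estimate. This yields one sufficient condition and a different necessary condition for consistency in probability. Subsequently, [4] characterized noise-free convergence of RLS without forgetting, and [5] proved stability and ultimate boundedness for general forgetting schemes under persistency.

Exact conditions are classical in two special cases. Without forgetting, least squares is consistent, and also strongly consistent, exactly when the inverse Gram matrix tends to zero [6, 7, 8]. An iterated-logarithm rate is given in [9]. For a constant scalar regressor, VRF is essentially a weighted mean, whose weak law is characterized in [10]. Exponential series conditions for strong laws go back to [11, 12].

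For random weights that depend only on past data, self-normalized inequalities bound the normalized squared error by a log-determinant, which grows with the logarithm of the accumulated weights; see [13] and the corrections in [14]. These inequalities also allow feedback in the regressor, but they yield only sufficient conditions for consistency.

This paper makes three contributions. First, Theorem 1 removes persistency and Gaussianity of the noise from [3, Theorem 3], and replaces the two conditions by a single necessary and sufficient one, namely $P_k\to0$. Second, Theorem 2 gives a necessary and sufficient condition for strong consistency in the same generality. For persistent regressors, Corollary 1 states both conditions in terms of $\beta_k$ alone and shows that the sufficient condition of [3] is necessary. Third, Theorem 3 gives an almost sure iterated-logarithm error bound when $\beta_k$ depends on past and current residuals. This leads, in Corollary 2, to a safeguard that makes every bounded residual-based rule strongly consistent.

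As in [3, Theorem 3], the regressors are deterministic. Some such restriction is needed, since, under feedback, $P_k\to0$ does not imply consistency even without forgetting [15].

Throughout, $\|\cdot\|$ is the Euclidean norm or the norm it induces, and symmetric matrices are ordered by positive semidefiniteness. We write ${\rm LL}(x)\triangleq\log\log(x+e^e)$ for $x\ge0$. For a finitely supported sequence $f=(f_i)_{i\ge0}$ in $\mathbb R^p$, we write $\|f\|^2\triangleq\sum_i\|f_i\|^2$ and $\langle f,\nu\rangle\triangleq\sum_if_i^{\rm T}\nu_i$. A $\delta$-net of a set is a collection of points whose closed $\delta$-balls cover the set.

## 2 Problem Formulation

Let $\theta\in\mathbb R^n$, and consider the measurements $y_k=\phi_k\theta+\nu_k$, $k\ge0$, where $\phi_k\in\mathbb R^{p\times n}$. Starting from $\theta_0$ and a positive-definite $P_0$, VRF [3, Theorem 1] is the recursion

$$
P_{k+1}^{-1}=\beta_k^{-1}P_k^{-1}+\phi_k^{\rm T}\phi_k,\qquad
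\theta_{k+1}=\theta_k+K_k(y_k-\phi_k\theta_k),\qquad K_k\triangleq P_{k+1}\phi_k^{\rm T}. \tag{1}
$$

The sequence $(\theta_k)$ is *consistent* if $\theta_k\to\theta$ in probability, and *strongly consistent* if $\theta_k\to\theta$ almost surely. The following assumptions are in force throughout.

**(A1)** The regressors $\phi_k$ are deterministic, and $\beta_k\ge1$ for all $k$.

**(A2)** The variables $\theta_0,\nu_0,\nu_1,\ldots$ are independent, $\theta_0\sim\mathcal N(\theta,P_0)$, and $\mathbb E\nu_k=0$. There exist $\sigma_{\rm l},\sigma_{\rm u}>0$ such that ${\rm var}(\nu_k)\ge\sigma_{\rm l}^2I_p$ and $\mathbb Ee^{a^{\rm T}\nu_k}\le e^{\sigma_{\rm u}^2\|a\|^2/2}$ for all $k$ and all $a\in\mathbb R^p$.

Assumption (A2) implies ${\rm var}(\nu_k)\le\sigma_{\rm u}^2I_p$. It covers the Gaussian noise of [3] with positive-definite variance $V$, where $\sigma_{\rm l}^2=\lambda_{\min}(V)$ and $\sigma_{\rm u}^2=\lambda_{\max}(V)$.

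For $k\ge-1$, let $\mathcal F_k$ be the $\sigma$-algebra generated by $\theta_0,\nu_0,\ldots,\nu_k$. Define $\tilde\theta_k\triangleq\theta_k-\theta$, $\rho_{-1}\triangleq1$, $\rho_k\triangleq\beta_0\cdots\beta_k$, and

$$
R_k\triangleq P_0^{-1}+\sum_{i<k}\rho_i\phi_i^{\rm T}\phi_i,\qquad r_k\triangleq\|R_k^{-1}\|,\qquad Z_k\triangleq R_k^{-1}\sum_{i<k}\rho_i\phi_i^{\rm T}\nu_i .
$$

Then $\rho_k$ and $R_k$ are nondecreasing, and induction on (1) gives

$$
P_k=\rho_{k-1}R_k^{-1},\qquad \tilde\theta_k=R_k^{-1}P_0^{-1}\tilde\theta_0+Z_k. \tag{2}
$$

Thus $r_k\to0$ is equivalent to noise-free convergence from every initial estimate. Since $P_0^{-1}\le R_k$ and $R_k^{-1}\le P_k$, the Cauchy–Schwarz inequality gives, for all $v\in\mathbb R^n$,

$$
|v^{\rm T}(\tilde\theta_k-Z_k)|^2\le(v^{\rm T}P_kv)\,\tilde\theta_0^{\rm T}P_0^{-1}\tilde\theta_0. \tag{3}
$$

## 3 Consistency of VRF

With forgetting, $P_k$ is not the variance of $\theta_k$. For instance, if $\phi_k=0$, then $P_{k+1}=\beta_kP_k$ while $\theta_{k+1}=\theta_k$. Nevertheless, $P_k$ determines whether VRF is consistent.

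**Theorem 1.** *Let $(\beta_k)$ be deterministic, and assume that $\|\phi_k\|\le b$ for all $k$, where $b>0$. Then the following statements are equivalent: i) $(\theta_k)$ is consistent; ii) ${\rm var}(\theta_k)\to0$; iii) $P_k\to0$. Furthermore, if $r_k\to0$, then, with $\bar p\triangleq\limsup_k\|P_k\|$,*

$$
\sigma_{\rm l}^2\min\Big\{\frac{\bar p}{24n^2},\frac1{4b^2}\Big\}\le\limsup_{k\to\infty}\lambda_{\max}({\rm var}(\theta_k))\le\sigma_{\rm u}^2\,\bar p. \tag{4}
$$

The lower bound rests on the next lemma. It shows that the least excited direction at step $k$ cannot be learned without some later estimate being sensitive to the noise that arrives from step $k$ onward.

**Lemma 1.** *Let $k<k'$, and assume that $\|\phi_i\|\le b$ and $\|K_i\|\le1/(2b)$ for $k\le i<k'$. Then $R_{i+1}\le2R_i$ for these $i$. Furthermore, if $v$ is a unit eigenvector of $R_k^{-1}$ with eigenvalue $r_k$, then there exists $l\in(k,k']$ such that*

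$$
\sum_{i=k}^{l-1}\rho_i\|\phi_iR_l^{-1}v\|^2\ge\frac{(1-r_{k'}/r_k)^2}{24n^2}\,r_k. \tag{5}
$$

**Proof.** Since $\|\rho_i\phi_iR_{i+1}^{-1}\phi_i^{\rm T}\|=\|\phi_iK_i\|\le\frac12$, we have $R_{i+1}-R_i=\rho_i\phi_i^{\rm T}\phi_i\le\frac12R_{i+1}$. This proves the first claim.

Define $X_i\triangleq R_k^{1/2}R_i^{-1}R_k^{1/2}$ and $\Delta_i\triangleq X_i-X_{i+1}$. Then $X_k=I_n$, $\Delta_i\ge0$, and $X_{i+1}\ge\frac12X_i$. The left-hand side of (5) equals $r_kv^{\rm T}(X_l-X_l^2)v$. Let $\mu$ be the maximum of $v^{\rm T}(X_l-X_l^2)v$ over $l\in(k,k']$.

Let $\eta>0$, and define $Y_i\triangleq(1+\eta)I_n-X_i>0$ and $H_i\triangleq(X_iY_i)^{1/2}$. For $k\le i<k'$,

$$
v^{\rm T}H_{i+1}v\le(v^{\rm T}H_{i+1}^2v)^{1/2}\le\sqrt{\mu+\eta},
$$

$$
H_{i+1}^{-1}\le X_{i+1}^{-1/2}+Y_{i+1}^{-1/2}\le\sqrt2X_i^{-1/2}+Y_{i+1}^{-1/2}.
$$

The second line uses the fact that $\sqrt x+\sqrt y\ge1$ when $x+y\ge1$, followed by operator monotonicity of the square root. For every $H>0$, the Cauchy–Schwarz inequality gives $vv^{\rm T}\le(v^{\rm T}Hv)H^{-1}$. Hence

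$$
1-\frac{r_{k'}}{r_k}\le\sum_{i=k}^{k'-1}v^{\rm T}\Delta_iv\le\sqrt{\mu+\eta}\sum_{i=k}^{k'-1}{\rm tr}\big[(\sqrt2X_i^{-1/2}+Y_{i+1}^{-1/2})\Delta_i\big].
$$

Because $\Delta_i=X_i-X_{i+1}=Y_{i+1}-Y_i$, Lemma A.1 bounds the last sum by two telescoping sums, whose total is at most $2\sqrt2n+2n\sqrt{1+\eta}$. Letting $\eta\to0$ and using $4(1+\sqrt2)^2<24$ yields (5). $\square$

**Proof of Theorem 1.** By (2) and monotonicity of $\rho_k$,

$$
{\rm var}(\theta_k)=R_k^{-1}P_0^{-1}R_k^{-1}+{\rm var}(Z_k)\le R_k^{-1}+\sigma_{\rm u}^2P_k\le(1+\sigma_{\rm u}^2)P_k. \tag{6}
$$

This proves *iii)* $\Rightarrow$ *ii)* and the upper bound in (4), without using boundedness of $(\phi_k)$. Since $\mathbb E\theta_k=\theta$, Chebyshev's inequality gives *ii)* $\Rightarrow$ *i)*.

To prove *i)* $\Rightarrow$ *ii)*, fix $v$. By (2), $v^{\rm T}\tilde\theta_k$ is the sum of a centered Gaussian variable with some standard deviation $g$ and an independent variable $\langle f,\nu\rangle$. By Lemma A.2, $v^{\rm T}\tilde\theta_k\ge g+c_0\|f\|$ with probability at least $0.15c_0$. Consistency therefore forces $g\to0$ and $\|f\|\to0$ as $k\to\infty$, and so ${\rm var}(v^{\rm T}\theta_k)\le g^2+\sigma_{\rm u}^2\|f\|^2\to0$.

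Next, assume that $r_k\to0$, and fix $k$. Suppose first that $\|K_i\|>1/(2b)$ for some $i\ge k$. Since $K_i\nu_i$ is an independent summand of $\theta_{i+1}$, it follows that $\lambda_{\max}({\rm var}(\theta_{i+1}))\ge\sigma_{\rm l}^2/(4b^2)$. Otherwise, Lemma 1 applies for every $k'>k$, and the resulting $v$ and $l$ satisfy

$$
{\rm var}(v^{\rm T}\theta_l)\ge\sigma_{\rm l}^2\sum_{i=k}^{l-1}\rho_i^2\|\phi_iR_l^{-1}v\|^2\ge\sigma_{\rm l}^2\frac{(1-r_{k'}/r_k)^2}{24n^2}\|P_k\|.
$$

Letting $k'\to\infty$, we obtain in both cases

$$
\sup_{l>k}\lambda_{\max}({\rm var}(\theta_l))\ge\sigma_{\rm l}^2\min\Big\{\frac{\|P_k\|}{24n^2},\frac1{4b^2}\Big\},
$$

which proves the lower bound in (4).

Finally, *ii)* and the equality in (6) imply $r_k\to0$. Then (4) gives *iii)*. $\square$

## 4 Strong Consistency of VRF

**Theorem 2.** *Let $(\beta_k)$ be deterministic, and assume that $\|\phi_k\|\le b$ for all $k$, where $b>0$. Then $(\theta_k)$ is strongly consistent if and only if $P_k\to0$ and*

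$$
\sum_{k=0}^\infty\Big(1-\frac1{\beta_k}\Big)\exp\Big(-\frac{\varepsilon}{\|P_{k+1}\|}\Big)<\infty\quad\text{for all }\varepsilon>0. \tag{7}
$$

*Sufficiency holds without boundedness of $(\phi_k)$.*

**Proof.** For a unit vector $v$, write $v^{\rm T}Z_k=\langle f^k,\nu\rangle$, where $f_i^k\triangleq\rho_i\phi_iR_k^{-1}v$ for $i<k$ and $f_i^k\triangleq0$ otherwise.

*Sufficiency.* By (3), it is enough to show that $v^{\rm T}Z_k\to0$ almost surely for each $v$. For $k\le l$, let $D\triangleq R_k^{-1}-R_l^{-1}$. Then

$$
\sum_i\rho_i^{-1}\|f_i^k-f_i^l\|^2\le v^{\rm T}\big[DR_kD+R_l^{-1}(R_l-R_k)R_l^{-1}\big]v=v^{\rm T}Dv.
$$

For $s\ge0$, let $\mathcal I_s\triangleq\{k>s:\rho_{k-1}\le2\rho_s\}$, and for $k\in\mathcal I_s$ let $h_k\triangleq2\rho_sv^{\rm T}R_k^{-1}v\le2\|P_{s+1}\|$. For $k\le l$ in $\mathcal I_s$, we have $\|f^k\|^2\le h_k$ and $\|f^k-f^l\|^2\le h_k-h_l$. Thus $\{f^k:k\in\mathcal I_s\}$ has a $\delta(2\|P_{s+1}\|)^{1/2}$-net with at most $1+\delta^{-2}$ points. By Lemma A.3 and $P_k\to0$, there exists $c>0$ such that, for each $\varepsilon>0$ and all sufficiently large $s$,

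$$
\mathbb P\Big(\sup_{k\in\mathcal I_s}|v^{\rm T}Z_k|>\varepsilon\Big)\le2\exp(-c\varepsilon^2/\|P_{s+1}\|). \tag{8}
$$

If $(\rho_k)$ is bounded, then $\mathcal I_s=\{k:k>s\}$ for large $s$, and (8) proves almost sure convergence.

Otherwise, let $s_0\triangleq0$ and $s_{j+1}\triangleq\min\{k:\rho_k\ge2\rho_{s_j}\}$, so that $(s_j,s_{j+1}]\subset\mathcal I_{s_j}$. We claim that, for $j\ge1$,

$$
\sum_{k=s_{j-1}+1}^{s_j}(1-\beta_k^{-1})e^{-\varepsilon/\|P_{k+1}\|}\ge\tfrac12e^{-4\varepsilon/\|P_{s_j+1}\|}. \tag{9}
$$

If $\beta_{s_j}\ge2$, then the last term alone gives (9). If $\beta_{s_j}<2$, then $\rho_{s_j}<4\rho_{s_{j-1}}$, so that $\|P_{k+1}\|=\rho_kr_{k+1}\ge\frac14\|P_{s_j+1}\|$ in every term. In addition, $\sum(1-\beta_k^{-1})\ge1-\prod\beta_k^{-1}\ge\frac12$ over this range of $k$. This proves (9).

By (7) and (9), the bounds (8) are summable along $s=s_j$. The Borel–Cantelli lemma now gives $v^{\rm T}Z_k\to0$ almost surely.

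*Necessity.* By Theorem 1, $P_k\to0$, and thus $r_k\to0$. Let $\mu\triangleq1/(96n^2)$, and choose $t_0$ such that $\|P_k\|\le\min\{\mu/2,1/(2b^2)\}$ for all $k\ge t_0$. Then $\|K_k\|\le1/(2b)$ for $k\ge t_0$. Define

$$
t_{j+1}\triangleq\min\{k:r_k\le r_{t_j}/2\},\qquad\pi_j\triangleq\|P_{t_j}\|.
$$

The first claim of Lemma 1 gives $r_{t_{j+1}}\ge r_{t_j}/4$. We first show that

$$
\sum_je^{-\varepsilon/\pi_j}<\infty\quad\text{for all }\varepsilon>0. \tag{10}
$$

Fix $j$, and let $v$ and $l$ be given by Lemma 1 with $k=t_j$ and $k'=t_{j+1}$. To each index $i\in[t_j,l)$ assign the mass $w_i\triangleq\rho_i\|\phi_iR_l^{-1}v\|^2/r_{t_j}$. Using (5), $\rho_ir_{t_j}\ge\pi_j$, and $\|\phi_iR_l^{-1}v\|\le br_{t_j}$, respectively, we obtain

$$
\sum_iw_i\ge\mu,\qquad\|f_i^l\|^2\ge\pi_jw_i,\qquad\|f_i^l\|\ge w_i/b. \tag{11}
$$

Let each index of mass at least $\pi_j$ form its own group. Pack the other indices greedily into groups of mass in $[\pi_j,2\pi_j)$. The mass left ungrouped is less than $\pi_j\le\mu/2$. With $b'\triangleq\max\{b,\sqrt2\}$, (11) shows that every group $\mathcal G$ satisfies

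$$
\Big(\sum_{i\in\mathcal G}\|f_i^l\|^2\Big)^{1/2}\ge\frac1{b'}\sum_{i\in\mathcal G}w_i.
$$

Given $\varepsilon\in(0,\mu/2]$, select at most $\lceil\varepsilon/\pi_j\rceil$ groups with total mass at least $\varepsilon$. Apply Lemma A.2 to each selected group, and once more to the remaining indices in $[t_j,l)$. By independence, $\zeta_j\triangleq\sum_{i=t_j}^{l-1}(f_i^l)^{\rm T}\nu_i$ satisfies, for either sign,

$$
\mathbb P(\pm\zeta_j\ge c_0\varepsilon/b')\ge c_0^{2+\varepsilon/\pi_j}.
$$

Now $v^{\rm T}\tilde\theta_l-\zeta_j$ is $\mathcal F_{t_j-1}$-measurable, and $\zeta_j$ is independent of $\mathcal F_{t_j-1}$. Hence the event $\mathcal E_j\triangleq\{\|\tilde\theta_l\|\ge c_0\varepsilon/b'\}\in\mathcal F_{t_{j+1}-1}$ satisfies $\mathbb P(\mathcal E_j\mid\mathcal F_{t_j-1})\ge c_0^{2+\varepsilon/\pi_j}$. If these lower bounds were not summable, then Lévy's conditional Borel–Cantelli lemma would imply that infinitely many $\mathcal E_j$ occur almost surely. This contradicts strong consistency. Since $\varepsilon$ can be arbitrarily small, (10) follows.

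To deduce (7), fix $\varepsilon>0$, and let $j$ be large enough that $a\triangleq\varepsilon/(4\pi_j)\ge1$. Put $x_k\triangleq\rho_k/\rho_{t_j-1}$. For $k\in[t_{j-1},t_j)$, we have $x_k\le1$ and $\|P_{k+1}\|\le\rho_kr_{t_{j-1}}\le4\pi_jx_k$. Since $x^{-1}e^{-a/x}\le e^{-a}$ for $0<x\le1$,

$$
\sum_{k=t_{j-1}}^{t_j-1}(1-\beta_k^{-1})e^{-\varepsilon/\|P_{k+1}\|}\le\sum_{k=t_{j-1}}^{t_j-1}\frac{x_k-x_{k-1}}{x_k}e^{-a/x_k}\le e^{-\varepsilon/(4\pi_j)}.
$$

Summing over $j$ and using (10) gives (7). $\square$

As in [3], $(\phi_k)$ is *persistent* if there exist $N\ge1$ and $\alpha>0$ such that $\sum_{i=j}^{j+N}\phi_i^{\rm T}\phi_i\ge\alpha I_n$ for all $j\ge0$. The sufficient condition in [3, Corollary 3] is $q_{{\rm u},j}/s_{{\rm l},j}^2\to0$, where

$$
q_{{\rm u},j}\triangleq\sum_{i=0}^j\rho_{i(N+1)+N}^2,\qquad s_{{\rm l},j}\triangleq\sum_{i=0}^{j-1}\rho_{i(N+1)}.
$$

Define the *memory length* $m_k\triangleq\rho_k^{-1}\sum_{i=0}^k\rho_i$, so that $m_0=1$ and $m_k=1+m_{k-1}/\beta_k$.

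**Corollary 1.** *Let $(\beta_k)$ be deterministic, and let $(\phi_k)$ be bounded and persistent. Then: i) $(\theta_k)$ is consistent if and only if $m_k\to\infty$, and this holds if and only if $q_{{\rm u},j}/s_{{\rm l},j}^2\to0$; ii) $(\theta_k)$ is strongly consistent if and only if $\sum_ke^{-\varepsilon m_k}<\infty$ for all $\varepsilon>0$.*

**Proof.** Let $\|\phi_k\|\le b$, and put $d_0\triangleq\rho_0$ and $d_j\triangleq\rho_j-\rho_{j-1}$ for $j\ge1$. Then

$$
\sum_{i=0}^k\rho_i\phi_i^{\rm T}\phi_i=\sum_{j=0}^kd_j\sum_{i=j}^k\phi_i^{\rm T}\phi_i\ge\alpha\sum_{j=0}^kd_j\Big(\frac{k-j+1}{N+1}-1\Big)I_n.
$$

Together with (2), this gives

$$
\alpha\Big(\frac{m_k}{N+1}-1\Big)\le\frac1{\|P_{k+1}\|}\le(\|P_0^{-1}\|+b^2)\,m_k. \tag{12}
$$

Theorem 1 now yields the first equivalence in *i)*.

Suppose that $m_k\to\infty$. Then $S_k\triangleq\rho_km_k$ satisfies $S_{k-1}/S_k=1-1/m_k\to1$. For $k=j(N+1)+N$, we have $q_{{\rm u},j}\le S_k^2/m_k$ and $(N+1)s_{{\rm l},j}\ge S_{k-2N-1}$. Hence $q_{{\rm u},j}/s_{{\rm l},j}^2\to0$. Conversely, for $j=\lfloor k/(N+1)\rfloor\ge1$, we have $r_k\le1/(\alpha s_{{\rm l},j})$ and $\|{\rm var}(Z_k)\|\le\sigma_{\rm u}^2(N+1)b^2q_{{\rm u},j}r_k^2$. Thus $q_{{\rm u},j}/s_{{\rm l},j}^2\to0$ implies consistency.

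For *ii)*, Theorem 2 and (12) show that strong consistency is equivalent to

$$
m_k\to\infty\quad\text{and}\quad\sum_k(1-\beta_k^{-1})e^{-\varepsilon m_k}<\infty\ \text{ for all }\varepsilon>0. \tag{13}
$$

The condition in *ii)* clearly implies (13). For the converse, let $x\triangleq\varepsilon(m_k-1)=\varepsilon m_{k-1}/\beta_k$. Then

$$
e^\varepsilon e^{-\varepsilon m_k}-e^{-\varepsilon m_{k-1}}\le e^{-x}\min\{1,(\beta_k-1)x\}\le(1-\beta_k^{-1})(1+x)e^{-x}\le2(1-\beta_k^{-1})e^{-x/2}.
$$

Summing over $1\le k\le M$ gives

$$
(e^\varepsilon-1)\sum_{k=1}^Me^{-\varepsilon m_k}\le1+2e^{\varepsilon/2}\sum_{k\ge1}(1-\beta_k^{-1})e^{-\varepsilon m_k/2},
$$

and the right-hand side is finite by (13). $\square$

## 5 VRF with Data-Dependent Forgetting

When $\beta_k$ is computed from residuals, the weights are correlated with the noise, and the variance formula (6) no longer applies.

**Definition 1.** *The sequence $(\beta_k)$ is* admissible *if each $\beta_k$ is $\mathcal F_k$-measurable, and there exist a constant $B\ge1$ and $\mathcal F_{k-1}$-measurable variables $\hat\beta_k$ such that $1\le\hat\beta_k\le\beta_k\le B\hat\beta_k$ for all $k$.*

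Every rule that uses only past data is admissible, with $\hat\beta_k=\beta_k$. Every bounded rule that also uses the current residual is admissible, with $\hat\beta_k=1$. The latter class contains both rules proposed in [3, Section 6].

**Theorem 3.** *Let $(\beta_k)$ be admissible, and let $v\in\mathbb R^n$ be nonzero. Then, almost surely,*

$$
\sup_{k\ge1}\frac{|v^{\rm T}(\theta_k-\theta)|^2}{v^{\rm T}P_kv\;{\rm LL}\big(\rho_{k-1}+1/(v^{\rm T}P_kv)\big)}<\infty. \tag{14}
$$

*In particular, $\theta_k\to\theta$ almost surely on the event $\{\|P_k\|\,{\rm LL}(\rho_{k-1})\to0\}$.*

Neither boundedness nor excitation of the regressors is assumed, and (14) does not involve the condition number of $P_k$. The proof treats all future choices of the weights simultaneously by means of the following covering bound, which is uniform in the regressors and in the number of samples.

**Lemma 2.** *Let $G\in\mathbb R^{n\times n}$ be positive definite, and let $(\psi_i)_{i\ge0}\subset\mathbb R^{p\times n}$, $v\in\mathbb R^n$, $\kappa\ge2$, and $\sigma>0$. Let $\mathcal U$ be the set of all sequences $(\psi_0u,\ldots,\psi_{t-1}u,0,\ldots)$ such that, for some $k\ge\max\{t,1\}$ and some $1\le w_0\le\cdots\le w_{k-1}\le\kappa$,*

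$$
u=\Big(G+\sum_{i<k}w_i\psi_i^{\rm T}\psi_i\Big)^{-1}v,\qquad v^{\rm T}u<\sigma^2. \tag{15}
$$

*Then every element of $\mathcal U$ has norm at most $\sigma$. For all $\varepsilon\in(0,1]$, $\mathcal U$ has an $\varepsilon\sigma$-net with at most $(\kappa/\varepsilon)^{C}$ points, where $C$ depends only on $n$.*

**Proof.** By scaling $v$, assume that $\sigma=1$, and assume that $\mathcal U$ is nonempty. Below, $C$ denotes constants that depend only on $n$. Since $\kappa/\varepsilon\ge2$, constant factors can be absorbed into the exponent.

In the Hilbert space $\mathbb R^n\oplus\ell^2(\mathbb R^p)$, define

$$
\Psi_ku\triangleq(G^{1/2}u;\psi_0u,\ldots,\psi_{k-1}u,0,\ldots),\qquad G_k\triangleq\Psi_k^*\Psi_k.
$$

Let $D_k$ be the orthogonal projection that retains the block $\mathbb R^n$ and the entries $0,\ldots,k-1$. Let $\Pi_k\triangleq\Psi_kG_k^{-1}\Psi_k^*$ be the orthogonal projection onto the $n$-dimensional range of $\Psi_k$. Then $Q_k\triangleq D_k-\Pi_k$ is the orthogonal projection onto $\{x:D_kx=x,\ \Psi_k^*x=0\}$. These subspaces increase with $k$, which is the classical orthogonality of recursive residuals [16]. Hence, for $k\le l$,

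$$
\|Q_lx-Q_kx\|^2=\|Q_lx\|^2-\|Q_kx\|^2,\qquad\|D_lx-D_kx\|^2=\|D_lx\|^2-\|D_kx\|^2. \tag{16}
$$

Consequently, if $\|x\|\le1$ and $0<\delta\le1$, then each of the sets $\{Q_kx\}_{k\ge0}$ and $\{D_kx\}_{k\ge0}$ contains a $\delta$-net with at most $2\delta^{-2}$ points.

Let $u$ satisfy (15), and put $f\triangleq\Psi_ku$. The matrix inverted in (15) lies between $G_k$ and $\kappa G_k$. Therefore $\|f\|^2\le v^{\rm T}u<1$, which proves the norm bound, and $v^{\rm T}G_k^{-1}v\le\kappa$.

*Step 1: all such $f$ lie near one subspace of controlled dimension.* Let $k_0$ be the least index with $v^{\rm T}G_{k_0}^{-1}v\le\kappa$, and let $a\triangleq\kappa^{-1/2}\Psi_{k_0}G_{k_0}^{-1}v$. Then $\|a\|\le1$ and, since $k\ge k_0$, $\Psi_k^*a=\kappa^{-1/2}v$. With $w_{-1}\triangleq1$, define

$$
W\triangleq w_{k-1}D_k-\sum_{t=0}^{k-1}(w_t-w_{t-1})D_t.
$$

This operator fixes the block $\mathbb R^n$ and multiplies entry $i<k$ by $w_i$. Thus (15) reads $\Psi_k^*Wf=v$, and so $\Pi_kWf=\sqrt\kappa\,\Pi_ka$.

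On the range of $\Pi_k$, the operator $\Pi_kW$ is self-adjoint with eigenvalues $\mu_1,\ldots,\mu_n\ge1$. By the Cayley–Hamilton theorem, $\prod_{i=1}^n(I-\mu_i^{-1}\Pi_kW)f=0$. Expanding the product gives

$$
f=\sqrt\kappa\sum_{q=1}^n\gamma_q(\Pi_kW)^{q-1}\Pi_ka,\qquad\sum_{q=1}^n|\gamma_q|\le2^n.
$$

Let $\mathcal W$ be the set of all vectors $T_1\cdots T_{2n}a$, where each $T_i$ belongs to $\{I\}\cup\{D_t\}_{t\ge0}\cup\{Q_t\}_{t\ge0}$. This set does not depend on $k$ or on the weights. Substituting $\Pi_k=D_k-Q_k$ and the definition of $W$ expresses $f$ as a linear combination of elements of $\mathcal W$. The absolute values of the coefficients sum to at most $\sqrt\kappa\,2^n2^n(2\kappa)^{n-1}\le(8\kappa)^n$.

Each $T_i$ is a contraction. Applying the consequence of (16) one factor at a time therefore gives a $2n\delta$-net of $\mathcal W$ with at most $(5\delta^{-2})^{2n}$ points. Take $\delta=\varepsilon/(2n(8\kappa)^n)$, and let $F$ be the span of this net. Then $\dim F\le(\kappa/\varepsilon)^C$, and every $f$ is within distance $\varepsilon$ of $F$.

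*Step 2: few of the projections $\Pi_k$ are needed.* Let $h(k)\triangleq\sum_e(\|D_ke\|^2+\|Q_ke\|^2)$, where $e$ ranges over an orthonormal basis of $F$. Since $0\le h\le2\dim F$, there is a set $\mathcal T$ of at most $1+2\varepsilon^{-2}\dim F$ indices such that every $k$ satisfies $|h(k)-h(k')|\le\varepsilon^2$ for some $k'\in\mathcal T$. By (16), $\|(\Pi_k-\Pi_{k'})x\|\le2\varepsilon\|x\|$ for all $x\in F$. Splitting $f$ into its components in $F$ and $F^\perp$, and using $\|\Pi_k-\Pi_{k'}\|\le1$, we obtain

$$
\|f-\Pi_{k'}f\|=\|(\Pi_k-\Pi_{k'})f\|\le3\varepsilon.
$$

The unit ball of the range of $\Pi_{k'}$ contains an $\varepsilon$-net with at most $(3/\varepsilon)^n$ points. Hence the vectors $f$ have a $4\varepsilon$-net in the unit ball with at most $|\mathcal T|(3/\varepsilon)^n$ points. By (16), the vectors $D_tf$ then have a $5\varepsilon$-net with at most $2\varepsilon^{-2}|\mathcal T|(3/\varepsilon)^n\le(\kappa/\varepsilon)^C$ points. Deleting the block $\mathbb R^n$ and replacing $\varepsilon$ by $\varepsilon/5$ completes the proof. $\square$

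**Proof of Theorem 3.** Let $\hat\rho_k\triangleq\hat\beta_k\rho_{k-1}$. This variable is $\mathcal F_{k-1}$-measurable and satisfies $\rho_{k-1}\le\hat\rho_k\le\rho_k\le B\hat\rho_k$. For $j\ge0$, let $\tau_j\triangleq\inf\{k\ge0:\hat\rho_k\ge2^j\}$, so that $\tau_0=0$.

For integers $j,d\ge0$ and $s\in\mathbb Z$, let $\mathcal U_{j,d,s}$ be the set in Lemma 2 with

$$
G=2^{-j}R_{\tau_j},\qquad\psi_i=\phi_{\tau_j+i},\qquad\kappa=2^{d+1}B,\qquad\sigma^2=2^{j-s}.
$$

Let $\Xi_{j,d,s}$ be the supremum of $|\sum_if_i^{\rm T}\nu_{\tau_j+i}|$ over $f\in\mathcal U_{j,d,s}$, taken to be zero if $\tau_j=\infty$ or the set is empty. For each value of $\tau_j$, the supremum is lower semicontinuous in $G$ and the noise, and is thus measurable.

For each integer $\tau\ge0$, the event $\{\tau_j=\tau\}$ and the matrix $R_\tau$ are $\mathcal F_{\tau-1}$-measurable, while $(\nu_{\tau+i})_{i\ge0}$ is independent of $\mathcal F_{\tau-1}$. We may therefore apply Lemmas 2 and A.3 conditionally, with $x^2=2\log[(j+1)(d+1)(|s|+1)]$. The failure probabilities are summable over $(j,d,s)$, and each $\Xi_{j,d,s}$ is almost surely finite. By the Borel–Cantelli lemma, there is an almost surely finite $\Gamma$ such that, for all $j,d,s$,

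$$
\Xi_{j,d,s}\le\Gamma\,2^{(j-s)/2}\sqrt{1+d+\log(j+1)+\log(|s|+1)}. \tag{17}
$$

Fix a sample path on which (17) holds, and let $k\ge1$. Choose integers $J$ and $s$ such that

$$
2^J\le\hat\rho_{k-1}<2^{J+1},\qquad2^{-s-1}\le v^{\rm T}R_k^{-1}v<2^{-s}.
$$

For $j\le J$, the weights $2^{-j}\rho_i$, $\tau_j\le i<k$, are nondecreasing and lie in $[1,2^{J-j+1}B]$. The corresponding vector in (15) is $u=2^jR_k^{-1}v$, and it satisfies $v^{\rm T}u<2^{j-s}$. Hence

$$
\max_{\tau_j\le t\le k}\Big|\sum_{i=\tau_j}^{t-1}2^jv^{\rm T}R_k^{-1}\phi_i^{\rm T}\nu_i\Big|\le\Xi_{j,J-j,s}.
$$

For $\tau_j\le i<\min\{\tau_{j+1},k\}$, the same weights lie in $[1,2B]$. Summation by parts thus bounds the contribution of these indices to $v^{\rm T}Z_k$ by $4B\,\Xi_{j,J-j,s}$. Summing (17) over $j\le J$ gives, for an absolute constant $C$,

$$
|v^{\rm T}Z_k|^2\le CB^2\Gamma^2\,2^{J-s}\big[1+\log(J+1)+\log(|s|+1)\big].
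$$

Here $2^{J-s}\le2v^{\rm T}P_kv$, $2^J\le\rho_{k-1}$, and $1/(2v^{\rm T}P_0v)\le2^s<\rho_{k-1}/(v^{\rm T}P_kv)$. Together with (3), these bounds prove (14).

For the last statement, apply (14) to the coordinate vectors, and use ${\rm LL}\ge1$, ${\rm LL}(x+y)\le{\rm LL}(x)+{\rm LL}(y)$, and $x\,{\rm LL}(1/x)\to0$ as $x\downarrow0$. $\square$

**Corollary 2.** *Assume that $\lambda_{\min}(\sum_{i<k}\phi_i^{\rm T}\phi_i)\to\infty$. Let $\beta_k^\circ\in[1,B]$ be $\mathcal F_k$-measurable, let $\delta_k>0$ be deterministic with $\delta_k\log k\to0$, and set*

$$
\beta_k\triangleq\max\big\{1,\min\{\beta_k^\circ,\delta_k/\|P_k\|\}\big\}.
$$

*Then $(\theta_k)$ is strongly consistent.*

**Proof.** The sequence $(\beta_k)$ is admissible, so it suffices to show that $\|P_k\|\,{\rm LL}(\rho_{k-1})\to0$ on every path. If $\beta_k>1$ only finitely often, then $\rho_k$ is bounded, and $P_k\to0$ by (2). Otherwise, let $t$ be the last index before $k$ with $\beta_t>1$, so that $t\to\infty$ as $k\to\infty$. By (1), $\|P_k\|\le\beta_t\|P_t\|\le\delta_t$. Since $\rho_{k-1}=\rho_t\le B^{t+1}$, it follows that $\|P_k\|\,{\rm LL}(\rho_{k-1})=O(\delta_t\log t)\to0$. $\square$

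The excitation assumption in Corollary 2 cannot be weakened, since it is already necessary when $\beta_k^\circ\equiv1$.

## 6 Examples: Sharpness of the Conditions

In each example, $n=p=1$ and $P_0=1$.

**Example 1 (slowly vanishing forgetting).** Let $\phi_k=1$, $h_k\triangleq(\log(k+2))^\gamma$ with $\gamma>0$, and $\beta_k=1+1/h_k$. Since $\rho_kh_k-\rho_{k-1}h_{k-1}\sim\rho_k$, the Stolz–Cesàro theorem gives $m_k\sim(\log k)^\gamma$. By Corollary 1, VRF is consistent for every $\gamma>0$, but strongly consistent if and only if $\gamma>1$.

For $\gamma=1$, we have $P_k\sim1/\log k$ and ${\rm LL}(\rho_k)\sim\log k$. The denominator in (14) is then bounded, although VRF is not strongly consistent. Thus (14) cannot be improved to convergence of the ratio to zero. Likewise, the condition $\|P_k\|\,{\rm LL}(\rho_{k-1})\to0$ cannot be relaxed to boundedness. $\diamond$

**Example 2 (fading excitation).** Let $\phi_k=(k+1)^{-a}$ and $\beta_k=1+(k+1)^{-\gamma}$, where $a>0$ and $0<\gamma<1$. This regressor is not persistent. With $h_k\triangleq(k+1)^{\gamma-2a}$, we have $\rho_kh_k\to\infty$ and $\rho_kh_k-\rho_{k-1}h_{k-1}\sim\rho_k\phi_k^2$. Hence $r_k\to0$ and $P_k\sim k^{2a-\gamma}$. Without noise, the estimate therefore always converges. With noise, Theorems 1 and 2 show that it is strongly consistent if $\gamma>2a$ and inconsistent if $\gamma\le2a$. $\diamond$

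**Example 3 (rare resets).** The necessary condition in [3, Corollary 3] is

$$
\liminf_{j\to\infty}\frac{\sum_{i=0}^{j-1}\rho_{i(N+1)}^2}{\big(\sum_{i=0}^j\rho_{i(N+1)+N}\big)^2}=0.
$$

Let $\phi_k=1$, let $\beta_k=k$ at times $1\le k_1<k_2<\cdots$, and let $\beta_k=1$ otherwise. The displayed ratio tends to zero whenever $\rho_k$ is held constant, so the condition holds if the times $k_i$ are chosen successively far enough apart. However, $m_{k_i}\le2$, and so VRF is not consistent. The necessary condition of [3] is therefore not sufficient. $\diamond$

**Example 4 (unbounded regressor).** Let $\phi_{2j}=0$, $\phi_{2j+1}=j+1$, $\beta_{2j}=1/P_{2j}$, and $\beta_{2j+1}=1$. Then $P_{2j}=1/(1+j^2)$, $P_{2j+1}=1$, and $\theta_{2j+1}=\theta_{2j}$. By (6), $\sum_j\mathbb E\tilde\theta_{2j}^2<\infty$. Hence VRF is strongly consistent although $P_k\not\to0$. Boundedness of the regressor thus cannot be dropped from the necessity parts of Theorems 1 and 2. $\diamond$

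## A Lemmas

The first lemma expresses concavity of the trace of the square root. Its use for telescoping follows [17].

**Lemma A.1.** *If $X$ and $Y$ are positive definite, then ${\rm tr}[X^{-1/2}(X-Y)]\le2\,{\rm tr}(X^{1/2}-Y^{1/2})$.*

**Proof.** The right-hand side minus the left-hand side equals ${\rm tr}[(X^{1/2}-Y^{1/2})X^{-1/2}(X^{1/2}-Y^{1/2})]\ge0$. $\square$

**Lemma A.2.** *There exists $c_0\in(0,1)$, depending only on $\sigma_{\rm l}$ and $\sigma_{\rm u}$, such that $\mathbb P(\langle f,\nu\rangle\ge c_0\|f\|)\ge c_0$ for every deterministic, finitely supported $f$.*

**Proof.** Assume that $\|f\|=1$, and let $X\triangleq\langle f,\nu\rangle$. By (A2), $\mathbb EX=0$, $\sigma_{\rm l}^2\le\mathbb EX^2\le\sigma_{\rm u}^2$, and $\mathbb P(|X|>t)\le2e^{-t^2/(2\sigma_{\rm u}^2)}$. The last bound gives $\mathbb EX^4\le16\sigma_{\rm u}^4$. By Hölder's inequality, the positive part $X^+$ satisfies

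$$
\mathbb EX^+=\tfrac12\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{2(\mathbb EX^4)^{1/2}}\ge a\triangleq\frac{\sigma_{\rm l}^3}{8\sigma_{\rm u}^2}.
$$

The Paley–Zygmund inequality for $X^+$ now gives $\mathbb P(X\ge a/2)\ge a^2/(4\sigma_{\rm u}^2)$. $\square$

**Lemma A.3.** *Let $\kappa\ge2$, and let $\mathcal U$ be a deterministic set of finitely supported sequences of norm at most $\sigma$. Assume that, for all $\varepsilon\in(0,1]$, $\mathcal U$ has an $\varepsilon\sigma$-net with at most $(\kappa/\varepsilon)^{C}$ points. Then there exists $C'$, depending only on $C$ and $\sigma_{\rm u}$, such that, for all $x\ge0$,*

$$
\mathbb P\Big(\sup_{f\in\mathcal U}|\langle f,\nu\rangle|>C'\sigma\big(\sqrt{\log\kappa}+x\big)\Big)\le2e^{-x^2}.
$$

**Proof.** By (A2), $\langle f-g,\nu\rangle$ is sub-Gaussian with variance proxy $\sigma_{\rm u}^2\|f-g\|^2$. Let $\mathsf N(t)$ be the covering number of $\mathcal U\cup\{0\}$ at radius $t$. The tail form of Dudley's inequality [18, Theorem 8.1.6] states that, with probability at least $1-2e^{-x^2}$, all increments over this set are bounded by an absolute constant times

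$$
\sigma_{\rm u}\Big[\int_0^\infty\sqrt{\log\mathsf N(t)}\,{\rm d}t+x\,{\rm diam}(\mathcal U\cup\{0\})\Big].
$$

The diameter is at most $2\sigma$. By hypothesis, the integral is at most $\sigma\sqrt{\log\kappa}$ times a constant that depends only on $C$. $\square$
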